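\documentclass{amsart}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\cum}{cum}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title[Non-Gaussian priors identify the kernel in blind super-resolution]{Non-Gaussian image priors identify the blur kernel in single-image blind super-resolution}
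\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Blind super-resolution methods use an image prior to infer a blur kernel and a high-resolution image from one downsampled observation. Because of aliasing, it is not clear that even a perfect prior determines the kernel, and for Gaussian priors of finite range it does not. We prove that non-Gaussianity is enough. Consider any stationary prior with a nonzero higher-order spectrum, correlated adjacent pixels, and a power spectrum with integrable reciprocal. For every scale factor and almost every kernel on a sufficiently large window, the statistics of the low-resolution image determine the noise level, and determine the kernel up to a shift among all finitely supported kernels. No independence, sparsity or self-similarity is assumed. When adjacent pixels are not correlated, we describe all the ambiguities. For ergodic priors it follows that the kernel can be estimated consistently from a single image, and that blind and non-blind super-resolution have asymptotically the same minimum mean square error.
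\end{abstract}
\maketitle

\section{Introduction}

Clinical magnetic resonance images are often stored without the raw data or the point spread function of the scanner, so increasing their resolution is a blind problem. Cannas, Mariottini, Massacesi, Porta, Rebegoldi and Sebastiani \cite{source} study it for 1.5 T brain scans through the model
\begin{equation}\label{eq:intro}
b=S(\theta*x)+\text{noise},
\end{equation}
in which the image $x$ and the kernel $\theta$ are unknown and $S$ keeps one pixel in $s$ along each axis. They describe $x$ by a pretrained denoiser and bound the peak of $\theta$ by a hand-tuned Strehl ratio. They then prove that the iterates of an alternating scheme, if bounded, converge to a stationary point.

The meaning of such a reconstruction rests on a more basic question: \emph{do the prior and the low-resolution image determine the kernel at all?} If they do not, a thin structure in the output may only reflect an arbitrary choice of kernel. Without downsampling, the kernel multiplies each spectrum of the image, and one can divide by the spectra of the prior. With downsampling, one observes only sums over aliases, which cannot be divided out. For a Gaussian prior of finite range, asymptotically at least half of the degrees of freedom of a large kernel are lost in this way (Section \ref{sec:4}). A learned prior is not Gaussian, but it has no other structure that one could rely on. A useful answer must therefore cover essentially arbitrary priors.

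\textit{Contributions.} We give such an answer in every dimension $d\geq2$ and for every factor $s$.
\begin{itemize}
\item[\textit{(i)}] Let the prior be stationary, with a nonzero spectrum of some order $k\ge3$ and a power spectrum whose reciprocal is integrable. Let the kernel window have side $K$, where $\lfloor K/s\rfloor^d>k(s^d+1)^2$. For almost every kernel, we find all finitely supported kernels that give $b$ the same cumulants of orders $2$ and $k$. If adjacent pixels are correlated, these are exactly its shifts (Theorem \ref{thm:main}). The noise level may be unknown, and no Strehl bound is needed.
\item[\textit{(ii)}] For such priors, if ergodic, one image yields a consistent kernel estimate that is Lipschitz stable under errors in the prior. It has the parametric rate under weak dependence. The Bayes risks of blind and non-blind super-resolution agree in the limit of large images (Corollary \ref{cor:stat}).
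\item[\textit{(iii)}] None of the following can be dropped: non-Gaussianity, the condition on the power spectrum, the exceptional set of kernels, and a lower bound on $K$.
\end{itemize}
The main step is a rigidity property. Any differentiable rule that replaces kernels by statistically equivalent ones must act through linear symmetries of the cumulants of the prior. Stationarity then allows us to list these symmetries.

\textit{Related works.} Levin et al.\ \cite{levin} argued that a large image carries enough information about a small kernel, provided that the image is integrated out. For learned priors, Nguyen, Pauwels and Weiss \cite{nguyen} prove local recovery under a transversality hypothesis. Meanti et al.\ \cite[Proposition 3.1]{meanti} show that the laws of clean and degraded images determine a linear operator up to an orthogonal factor. Ryckeboer, Meanti and Mairal \cite{ryckeboer} apply distribution matching to blind super-resolution, and note that the true operator need not be the only solution. Theorem \ref{thm:main} gives global uniqueness for this approach in the model \eqref{eq:intro}.

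Identification by higher-order spectra goes back to Lii and Rosenblatt \cite{lii}, for independent inputs and no downsampling. Gong et al.\ \cite{gong} treat subsampled autoregressions with independent innovations. Dependent sources are allowed in \cite{mesters,ribot}, for invertible mixing matrices and prescribed zero patterns of the cumulants. The closest result with aliasing that we know is due to Bendory et al.\ \cite{bendory}. Their model corresponds to a one-dimensional image made of a single randomly placed spike. They show that the polyphase components of the kernel can be permuted and shifted freely. They also verify by computer, up to $192$ samples per observation and down to the threshold given by parameter counting, that generically there is no other ambiguity. The same ambiguity appears below for independent pixels. We know of no earlier identifiability theorem for \eqref{eq:intro} with a general dependent prior.

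Two classical ideas enter the proof. Lemma \ref{lem:web} is a discrete analogue of the bound on the rank of a web \cite{pereira}. The balanced operators of Section \ref{sec:3} form the center of a multilinear map in the sense of Harrison \cite{harrison}.

\textit{Contents.} Section \ref{sec:2} sets up the model. Section \ref{sec:3} presents an estimator, the identifiability theorem and its statistical consequences. Section \ref{sec:4} tests the hypotheses on explicit examples, and Section \ref{sec:5} states what remains open.

\section{The statistical model}\label{sec:2}

Fix integers $d,s\ge2$ and set $N=s^d$. The prior is the law of a real stationary random field $X=(X_j)_{j\in\Z^d}$. The low-resolution image is
\begin{equation}\label{eq:model}
b_u=\sum_{j}\theta_jX_{su-j}+\sigma\eta_u,\qquad u\in\Z^d,
\end{equation}
where $\sigma\geq0$ and the $\eta_u$ are standard Gaussian variables, independent of each other and of $X$. The true kernel is supported in $W=\{0,\dots,K-1\}^d$ and belongs to
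\[
\Omega=\Big\{\theta\in\R^W:\ \theta\ge0,\ \sum_j\theta_j=1\Big\}.
\]
This is the feasible set of \cite{source} without the Strehl bound. ``Almost every kernel'' refers to Lebesgue measure on this simplex.

Let $\GG=(\C\setminus\{0\})^d$. Products and integer powers of points of $\GG$ are taken componentwise, whereas $z^j$ denotes a monomial when $j\in\Z^d$. Set
\[
\GG_k=\{\bz=(z_1,\dots,z_k)\in\GG^k:\ z_1\cdots z_k=1\}.
\]
Let $\TT\subset\GG$ and $\TT_k\subset\GG_k$ be the compact tori on which all coordinates have modulus one, with normalized Haar measures. We say that $X$ has the \emph{spectrum} $P_k\in L^1(\TT_k)$ \emph{of order $k$} if $\E|X_0|^k<\infty$ and its joint cumulants are
\begin{equation}\label{eq:spectrum}
\cum(X_{j_1},\dots,X_{j_k})=\int_{\TT_k}z_1^{-j_1}\cdots z_k^{-j_k}P_k(\bz)\,d\bz .
\end{equation}
The power spectrum is $P(z)=P_2(z,z^{-1})\geq0$, for $z\in\TT$.

Some ambiguities are unavoidable. For a fixed $k\geq3$, let $\Lambda$ be the subgroup of $\Z^d$ generated by $s\Z^d$ and by the differences between sites that occur together in a nonzero cumulant of $X$ of order $2$ or $k$. A \emph{rearrangement} is a bijection $\pi$ of $\Z^d$ whose restriction to each coset of $\Lambda$ is a translation. It acts on kernels by $(\pi\theta)_{\pi(j)}=\theta_j$. Cumulants of orders $2$ and $k$ vanish across different cosets, and $\pi$ commutes with translations by $s\Z^d$. Hence $\theta$ and $\pi\theta$ give $b$ the same cumulants of these orders. If adjacent pixels along each axis have nonzero covariance, then $\Lambda=\Z^d$ and the rearrangements are the shifts.

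\section{The proposed approach}\label{sec:3}

The covariances of $b$ at nonzero lags and its cumulants of order $k$ do not depend on $\sigma$. They are polynomials of degree at most $k$ in $\theta\in\R^W$, so finitely many of them span all the others. Collect these in a vector $\Phi(\theta)$. Algorithm \ref{alg:1} is the method of moments for this vector. It allows for an inexact prior, such as one learned from clean images.

\begin{algorithm}
\raggedright
Given $b_u$ for $u\in\{1,\dots,n\}^d$, and a continuous map $\widetilde\Phi$ with $\sup_\Omega\|\widetilde\Phi-\Phi\|\le\varepsilon$.\\[2pt]
{\sc Step 1.} Compute $\widehat\Phi_n$, replacing the moments of $b$ in $\Phi$ by spatial averages.\\[2pt]
{\sc Step 2.} Let $\hat\theta_n$ minimize $\|\widetilde\Phi(\cdot)-\widehat\Phi_n\|$ over $\Omega$.\\[2pt]
{\sc Step 3.} Restore the image by a non-blind method with kernel $\hat\theta_n$.
\caption{Kernel estimation by cumulant matching}\label{alg:1}
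\end{algorithm}

The estimator itself is standard. The difficulty is to show that $\Phi(\theta)$ determines $\theta$.

\subsection{Identifiability properties}

The following hypotheses are in force throughout this section.

\begin{assumption}\label{ass:1}\leavevmode
\begin{itemize}
\item[\textit{(i)}] $X$ has a power spectrum $P$, and $1/P\in L^1(\TT)$.
\item[\textit{(ii)}] For some $k\ge3$, $X$ has a spectrum $P_k\neq0$.
\item[\textit{(iii)}] With $\ell=\lfloor K/s\rfloor$ and $L=\ell^d$, we have $L>k(N+1)^2$.
\end{itemize}
\end{assumption}

\begin{remark}
Suppose that the cumulants of every order are absolutely summable over lags, as they are for a bounded field with finite range of dependence. Then \textit{(ii)} holds for some $k$ exactly when $X$ is not Gaussian. Condition \textit{(i)} then holds if $X$ contains an independent white component, however small. The smoothed prior encoded by an exact Gaussian denoiser through Tweedie's formula \cite{efron} has this form. For $s=d=2$, condition \textit{(iii)} means $K\geq18$ if $k=3$ and $K\ge22$ if $k=4$. For $s=2$ and $d=3$, it means $K\geq14$ in both cases.
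\end{remark}

We first put the problem in algebraic form. A kernel is identified with the Laurent polynomial $\theta(z)=\sum_j\theta_jz^j$. Set $w=z^s$ and $I=\{0,\dots,s-1\}^d$. The monomials $z^r$, $r\in I$, are a basis of the field $\C(z)$ over $\C(w)$. We write $f[w]$ for the vector of the $N$ coordinates of $f$ in this basis, which are its polyphase components. Let $\mathcal Q$ be the space of polynomials in $w$ of degree less than $\ell$ in each variable. It has dimension $L$, and $z^r\mathcal Q\subset\C^W$ for $r\in I$. Consequently,
\begin{equation}\label{eq:rank}
\dim_\C B(\C^W)\ge\rho L\quad\text{for every $\C(w)$-linear map $B$ of rank $\rho$ defined on $\C(z)$.}
\end{equation}

An \emph{operator} is a $\C(w)$-linear map $B:\C(z)\to\C(z)$. Its matrix is denoted by $B[w]$, and $B$ is \emph{polynomial} if it preserves Laurent polynomials. Let $\Gamma=\{\gamma\in\GG:\gamma^s=1\}$ and $R_\gamma f(z)=f(\gamma z)$. Every operator has a unique expansion $B=\sum_{\gamma\in\Gamma}a_\gamma R_\gamma$ with $a_\gamma\in\C(z)$, obtained by Fourier inversion from $z^{-r}B(z^r)=\sum_\gamma a_\gamma\gamma^r$. Thus $B$ is polynomial if and only if all the $a_\gamma$ are Laurent polynomials. Identifying functions with multiplication operators, we have
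\begin{equation}\label{eq:components}
a_\gamma R_\gamma=\frac1N\sum_{r\in I}\gamma^{-r}z^{-r}Bz^r,\qquad (a_\gamma R_\gamma)^s=\prod_{i=0}^{s-1}a_\gamma(\gamma^iz).
\end{equation}

Let $\C(\bz)$ be the field of rational functions on $\GG_k$, and let $\C(\bw)$ be the subfield generated by $w_i=z_i^s$, $i=1,\dots,k$. For $f,f'\in\C(z)$ and $g\in\C(\bz)$, define almost everywhere on $\TT$ and on $\TT_k$, respectively,
\[
\langle f,f'\rangle(w)=\frac1N\sum_{z^s=w}P(z)f(z)\overline{f'(z)},\qquad
\mathcal Tg(\bw)=\frac1{N^{k-1}}\sum_{\bz\in\TT_k,\ \bz^s=\bw}P_k(\bz)g(\bz).
\]
Set $T(f_1,\dots,f_k)=\mathcal T\big(f_1(z_1)\cdots f_k(z_k)\big)$. By \eqref{eq:spectrum}, the Fourier coefficients of $T(z^{j_1},\dots,z^{j_k})$ are the numbers $\cum(X_{su_1-j_1},\dots,X_{su_k-j_k})$, and similarly for $\langle\cdot,\cdot\rangle$. Hence two real kernels give $b$ the same cumulants of order $k$ and the same covariances at nonzero lags if and only if
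\begin{equation}\label{eq:equiv}
T(\theta,\dots,\theta)=T(\theta',\dots,\theta')\quad\text{and}\quad\langle\theta,\theta\rangle-\langle\theta',\theta'\rangle\ \text{is constant}.
\end{equation}
In this case we write $\theta\sim\theta'$.

Measurable functions on $\TT_k$, modulo null sets, form a vector space over $\C(\bw)$. The map $\mathcal T$ is linear over this field, and is nonzero by Assumption \ref{ass:1}\textit{(ii)}. We identify its image with $\C(\bw)^e$, $e\geq1$, scaling the basis so that the finitely many vectors $T(z^{r_1},\dots,z^{r_k})$, $r_i\in I$, have Laurent polynomial entries. Then
\[
T(f_1,\dots,f_k)(\bw)=T_\bw(f_1[w_1],\dots,f_k[w_k]),
\]
where $T_\bw:(\C^N)^k\to\C^e$ is multilinear and is a Laurent polynomial in $\bw\in\GG_k$. In this way the problem becomes algebraic, although $P_k$ is only integrable. For a kernel $\theta$, set
\[
B_i^\theta f=T(\theta,\dots,f,\dots,\theta),\qquad\text{with $f$ in slot $i$}.
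\]
This map is $\C(w)$-linear, if $q\in\C(w)$ acts on the target as multiplication by $q(w_i)$.

The first lemma shows that no combination of polyphase components is invisible to $T$. We call $T_\bw$ \emph{nondegenerate} if no nonzero vector, placed in one of the slots, makes it vanish identically in the others.

\begin{lemma}\label{lem:inj}\leavevmode
\begin{itemize}
\item[\textit{(a)}] $T_\bw$ is nondegenerate for $\bw$ outside a proper algebraic subset of $\GG_k$.
\item[\textit{(b)}] All the maps $B_i^\theta$ are injective for $\theta$ outside a proper algebraic subset of $\R^W$.
\end{itemize}
\end{lemma}

\begin{proof}
All slots are treated alike, so we consider the first. Since $\C(\bz)$ is a field and $\mathcal T\ne0$,
\begin{equation}\label{eq:field}
\mathcal T(gg')=0\ \text{ for all }g'\in\C(\bz)\quad\Longrightarrow\quad g=0.
\end{equation}
The monomials $z_2^{r_2}\cdots z_k^{r_k}$, $r_i\in I$, are a basis of $\C(\bz)$ over $\C(\bw)$. The monomials $z_1^r$, $r\in I$, are independent over $\C(\bw)$. Applying \eqref{eq:field} to their linear combinations shows that the matrix of the entries of $T(z^{r},z^{r_2},\dots,z^{r_k})$, with columns indexed by $r$, has rank $N$ over $\C(\bw)$. This gives \textit{(a)}.

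For \textit{(b)}, use $w_1,\dots,w_{k-1}$ as coordinates and expand $B_1^\theta f$ in monomials of $w_2,\dots,w_{k-1}$. The coefficients form a vector $M(\theta,w_1)f[w_1]$, where the matrix $M$ has $N$ columns, is polynomial in $\theta$, and is a Laurent polynomial in $w_1$. It suffices to find one pair $(\theta,w_1)\in\C^W\times\GG$ at which $M$ has rank $N$.

The families $\bw^{(1)},\dots,\bw^{(N)}\in\GG_k$ with a common first entry form an irreducible variety. Consider two Zariski open conditions on it. The first is that every $T_{\bw^{(a)}}$ is nondegenerate, which can be met by \textit{(a)}. The second is that $\mathcal Q$ interpolates arbitrary values at the $(k-1)N\leq L$ points $w_i^{(a)}$, $i\ge2$. It is met by distinct points of the subgroup $\{(t,t^\ell,\dots,t^{\ell^{d-1}}):t\neq0\}$, on which $\mathcal Q$ restricts to all polynomials of degree less than $L$. Hence some family meets both conditions.

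By nondegeneracy, for each $a$ the components of the maps $T_{\bw^{(a)}}(\cdot,v_2,\dots,v_k)$ span the dual of $\C^N$ as the $v_i$ vary. We can therefore choose the values $\theta[w_i^{(a)}]$ successively for $a=1,\dots,N$ so as to obtain $N$ independent functionals. Each is a combination of rows of $M(\theta,w_1)$, which thus has rank $N$.
\end{proof}

The next lemma bounds the number of solutions of a linear functional equation. The essential point is that the bound depends neither on the prior nor on the degrees of the functions involved.

\begin{lemma}\label{lem:web}
Let $m,m'\geq1$. For $i=1,\dots,k$, let $\mathcal V_i\subset\C(\bw)^e$ be a vector space over $\C(w_i)$ of dimension $m_i\le m$, and suppose that $m_i\le m'$ for $i\ge2$. Then
\[
\dim_\C\{(\psi_1,\dots,\psi_k)\in\mathcal V_1\times\dots\times\mathcal V_k:\ \psi_1+\dots+\psi_k=0\}\le kmm'.
\]
\end{lemma}

\begin{proof}
Let the columns of the matrix $V_i(\bw)$ be a basis of $\mathcal V_i$, so that $\psi_i=V_i(\bw)g_i(w_i)$ with $g_i\in\C(w)^{m_i}$. Let $t\in\GG$ have distinct primes as coordinates. Its powers are Zariski dense in $\GG$. For $\nu\in Z:=\{\nu\in\Z^k:\sum_i\nu_i=0\}$, write $t^\nu\bw=(t^{\nu_1}w_1,\dots,t^{\nu_k}w_k)$.

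Fix $i\ne p$ with $m_i\geq1$. Let $Z^{ip}_\rho$ be the set of $\nu\in Z$ with $\nu_i=0$, $\nu_p\ge-\rho$, and $\nu_j\ge0$ for $j\ne p$. Let $E_\rho\subset\C(\bw)^{m_i}$ be the span of the rows of the matrices $V_i(t^\nu\bw)$, $\nu\in Z^{ip}_\rho$. Suppose that $E_\rho=E_{\rho+1}$. Then $E_\rho$ is invariant under the substitutions $(w_j,w_p)\mapsto(tw_j,t^{-1}w_p)$, $j\ne i,p$. Its reduced row echelon basis is unique, so it is fixed by these substitutions, and by density its entries lie in $\C(w_i)$. If $E_\rho$ were proper, we would obtain a nonzero $g\in\C(w_i)^{m_i}$ with $V_ig=0$, which is impossible. The spaces $E_\rho$ therefore grow strictly until they are full. Since $E_0\neq0$, the space $E_{m-1}$ is full.

Take any finite-dimensional space of solutions. Choose $\by\in\GG_k$ outside countably many proper subvarieties, so that two conditions hold at every point $t^\mu\by$, $\mu\in Z$. All the $V_i$ and $g_i$ are regular there, and for all $i\neq p$ the rows spanning $E_{m-1}$ have rank $m_i$. Put $G_i(a)=g_i(t^ay_i)$ for $a\in\Z$. Evaluating $\sum_j\psi_j=0$ at the points $t^{\mu+\nu}\by$, $\nu\in Z^{ip}_{m-1}$, gives the following rule, in which intervals consist of integers.
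\begin{quote}
Let $\mu\in Z$ and $i\neq p$. If $G_p$ vanishes on $[\mu_p-m+1,\mu_p]$, and $G_j$ vanishes on $[\mu_j,\mu_j+m-1]$ for all $j\ne i,p$, then $G_i(\mu_i)=0$.
\end{quote}

Now require that $G_2,\dots,G_{k-1}$ vanish on $[0,m-1]$ and that $G_k$ vanishes on $[1-m,m]$. These are at most $kmm'$ linear conditions. Apply the rule with $p=k$, $\mu_k\in[0,m]$, and $\mu_j=0$ for $2<j<k$. It shows that if one of $G_1,G_2$ vanishes on an interval $[\alpha,\beta]$ of at least $m$ points, then the other vanishes on $[-\beta-1,-\alpha]$. Two applications enlarge $[\alpha,\beta]$ to $[\alpha-1,\beta+1]$, so $G_1=G_2=0$ on $\Z$. For $i\ge3$, the rule with $p=1$ and $\mu_j=0$ for $j\neq1,i$ then gives $G_i=0$. By density, all the $g_i$ vanish. The chosen space of solutions thus has dimension at most $kmm'$.
\end{proof}

An invertible operator $U$ is a \emph{symmetry} if $T(Uf_1,\dots,Uf_k)=T(f_1,\dots,f_k)$ for all arguments. It is an \emph{isometry} if it preserves $\langle\cdot,\cdot\rangle$. Rearrangements, and in particular shifts, have both properties. Let $\mathfrak g$ be the complex vector space of operators $A$ such that $\sum_iT(f_1,\dots,Af_i,\dots,f_k)=0$ identically. Finally, an operator $B$ is \emph{balanced} if $T(f_1,\dots,Bf_i,\dots,f_k)$ does not depend on $i$. Powers of a balanced operator are balanced. Conjugation by shifts preserves both $\mathfrak g$ and the space of balanced operators. By \eqref{eq:components}, each of these spaces contains the components $a_\gamma R_\gamma$ of its elements.

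\begin{lemma}\label{lem:eig}\leavevmode
\begin{itemize}
\item[\textit{(a)}] $\dim_\C\mathfrak g\le N$.
\item[\textit{(b)}] Every eigenvalue of a symmetry $U$ is a branch of $c\,w^{v/s}$, with $c\ne0$ and $v\in\mathbb Q^d$. We call $v$ its \emph{velocity}. The spectral projection $\Pi_v$ associated with all the eigenvalues of velocity $v$ is a balanced operator.
\end{itemize}
\end{lemma}

\begin{proof}
Let $B$ be an element of $\mathfrak g$ or a symmetry. Choose $\by\in\GG_k$ generic, so that $T_\by$ is nondegenerate and, near each $y_i$, the distinct eigenvalues of $B[w]$ and their spectral projections are holomorphic. For a symmetry we may also assume that the eigenvalues do not vanish there.

Let $\lambda_i$ be an eigenvalue near $y_i$, for each $i$. Suppose that $T_\bw$ does not vanish identically, for $\bw$ near $\by$, on the product of the corresponding generalized eigenspaces. The action of $B$ on their tensor product has the single eigenvalue $\sum_i\lambda_i$ in the first case and $\prod_i\lambda_i$ in the second. Hence, near $\by$,
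\[
\sum_i\lambda_i(w_i)=0\quad\text{if }B\in\mathfrak g,\qquad\prod_i\lambda_i(w_i)=1\quad\text{if $B$ is a symmetry}.
\]
Put $\varphi_i=\lambda_i$ or $\varphi_i=\log\lambda_i$, respectively. Differentiating along $\GG_k$ in logarithmic coordinates gives $\nabla\varphi_i(w_i)=\nabla\varphi_j(w_j)$. Since $k\ge3$, the points $w_i$ and $w_j$ vary independently, so all these gradients equal one constant vector $\alpha$. By nondegeneracy, every eigenvalue near every $y_i$ occurs in such a family. It therefore has the form $c+\alpha\cdot\log w$ in the first case and $c\exp(\alpha\cdot\log w)$ in the second. An algebraic function has finitely many branches, which forces $\alpha=0$ and $\alpha\in\mathbb Q^d$, respectively.

For a symmetry, the eigenvalues of a suitable power lie in $\C(w)$. The projections $\Pi_v$ are sums of spectral projections of this power, so they are operators. We have shown that $T(\Pi_{v_1}f_1,\dots,\Pi_{v_k}f_k)$ vanishes near $\by$, and hence everywhere, unless $v_1=\dots=v_k$. This proves \textit{(b)}.

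If $aR_\gamma\in\mathfrak g$, its eigenvalues are constant. So are those of its $s$-th power, which is multiplication by $\prod_ia(\gamma^iz)$. By the Cayley--Hamilton theorem, this product is constant. Given two elements $aR_\gamma,a'R_\gamma$ of $\mathfrak g$, choose $z_0$ such that $a$ and $a'$ are regular on $\Gamma z_0$. Some nontrivial combination $a''$ of $a$ and $a'$ vanishes at $z_0$. Its constant product is then zero, so $a''=0$. Each $\gamma\in\Gamma$ thus contributes at most one dimension, which proves \textit{(a)}.
\end{proof}

We can now prove the rigidity property announced in the introduction.

\begin{lemma}\label{lem:lin}
Let $\mathcal O\subset\R^W$ be open and disjoint from the algebraic set of Lemma \ref{lem:inj}(b), and let $W'\supset W$ be finite. Suppose that $F:\mathcal O\to\R^{W'}$ is of class $C^1$ and that $F(\theta)\sim\theta$ on $\mathcal O$. Then for every $\theta\in\mathcal O$ there is a polynomial isometric symmetry $U_\theta$ such that $F(\theta)=U_\theta\theta$.
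\end{lemma}

\begin{proof}
We write $F$ for $F(\theta)$ and $J$ for its differential. Derivatives in real directions $h$ are extended to $h\in\C^W$ by complex linearity.

\emph{Construction of $U_\theta$.} Differentiating the first identity in \eqref{eq:equiv} gives
\[
\sum_i\psi_i(h)=0,\qquad\text{where}\quad\psi_i(h)=B_i^\theta h-B_i^FJh\in\mathcal V_i:=\im B_i^\theta+\im B_i^F.
\]
Let $\rho\leq N$ be the largest of the dimensions of the quotients $\mathcal V_i/\im B_i^F$. By Lemma \ref{lem:web}, the $\C$-linear map $\psi=(\psi_1,\dots,\psi_k)$ has rank at most $k(N+\rho)^2$. On the other hand, $\psi_i$ coincides with $B_i^\theta$ modulo $\im B_i^F$, so by \eqref{eq:rank} the rank of $\psi$ is at least $\rho L$. If $\rho\ge1$, then
\[
L\le k(N+\rho)^2/\rho\le k(N+1)^2,
\]
contrary to Assumption \ref{ass:1}\textit{(iii)}. Thus $\rho=0$, and $H=\ker\psi$ has codimension at most $kN^2<L$ in $\C^W$.

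Since $B_i^\theta$ is injective and $\im B_i^\theta\subset\im B_i^F$, the map $B_i^F$ is injective too. Hence $B_i^\theta=B_i^FU_i$ for a unique invertible operator $U_i$. On $H$ we have $U_i=J$ for every $i$. Applying \eqref{eq:rank} to $U_i-U_1$ shows that the $U_i$ are all equal to one operator $U=U_\theta$. From $B_1^\theta\theta=B_1^FF$ we get $U\theta=F$.

In the notation of Lemma \ref{lem:inj}, used for kernels on $W'$, we have $M(F,w)U[w]=M(\theta,w)$. By Cramer's rule, the entries of $U[w]$ are, locally in $\theta$, quotients of Laurent polynomials of bounded degree with $C^1$ coefficients. The derivative $\partial_hU$ is therefore a well-defined operator.

\emph{$U_\theta$ is a symmetry.} Set $\Delta(f_1,\dots,f_k)=T(f_1,\dots,f_k)-T(Uf_1,\dots,Uf_k)$. We show by induction on $j$ that
\begin{equation}\label{eq:ind}
\Delta(f_1,\dots,f_j,\theta,\dots,\theta)=0\quad\text{for all $\theta\in\mathcal O$ and all }f_1,\dots,f_j.
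\end{equation}
For $j=1$ this is the definition of $U$. Suppose that it holds for some $j<k$. Fix $\theta$ and $f_1,\dots,f_j$, and differentiate in a direction $h\in H$. Since $U\theta=F$ and $Jh=Uh$, we obtain
\begin{equation}\label{eq:diff}
\sum_{i>j}\Delta(f_1,\dots,f_j,\theta,\dots,h,\dots,\theta)=\sum_{a\le j}T(Uf_1,\dots,(\partial_hU)f_a,\dots,Uf_j,F,\dots,F),
\end{equation}
where $h$ occupies slot $i$.

For $j=1$, the right-hand side is $B_1^F(\partial_hU)f_1$, which lies in an $N$-dimensional space over $\C(w_1)$. Fix $r\in I$ and take $h=qz^r\in H$ with $q\in\mathcal Q$. Such $q$ form a space of dimension at least $L-kN^2>kN$. The $i$-th term on the left is $q(w_i)$ times a fixed vector. By Lemma \ref{lem:web} with $m=N$ and $m'=1$, there is some $q\ne0$ for which every term vanishes. The fixed vectors are therefore zero. As $r$ is arbitrary, each term on the left vanishes for all $h\in\C(z)$. This proves \eqref{eq:ind} for $j=2$. Since $B_1^F$ is injective, it also shows that $\partial_hU=0$ for $h\in H$. For $j\geq2$ the right-hand side of \eqref{eq:diff} is then zero, and the same argument gives \eqref{eq:ind} for $j+1$. The case $j=k$ says that $U$ is a symmetry.

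\emph{$U_\theta$ is polynomial.} Differentiating the symmetry identity gives $(\partial_hU)U^{-1}\in\mathfrak g$ for all $h\in\C^W$. By Lemma \ref{lem:eig}\textit{(a)}, the space $H^0=\{h:\partial_hU=0\}$ has codimension at most $N$. Differentiating $F=U\theta$ shows that $Uh=Jh$ on $H^0$, and $Jh$ is a Laurent polynomial.

Suppose that an entry in column $r$ of $U[w]$ has a reduced denominator that is not a monomial. Some coordinate of $w$ then occurs in this denominator with two different exponents. The elements of $\mathcal Q$ that do not involve that coordinate form a space of dimension $\ell^{d-1}\ge\sqrt L>N$. One of them, $q\ne0$, satisfies $qz^r\in H^0$. The denominator must divide $q$, which is impossible.

\emph{$U_\theta$ is an isometry.} Set $\delta(f,f')=\langle f,f'\rangle-\langle Uf,Uf'\rangle$. Differentiating the second condition in \eqref{eq:equiv} shows that $\operatorname{Re}\delta(h,\theta)$ is a constant function for each real $h\in H^0$. Fix $r\in I$ and put $\chi=\delta(z^r,\theta)$. Then $\operatorname{Re}(q\chi)=0$ for all $q$ in a real space $\mathcal H\subset\mathcal Q$ of polynomials with real coefficients, of dimension $D\ge L-2N-1$.

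Suppose that $\chi\ne0$ on a set of positive measure. For $q,q'\in\mathcal H$, the product $q\overline{q'}$ is real on that set, so $q(w)q'(w^{-1})=q'(w)q(w^{-1})$ identically. Order exponents lexicographically and compare leading terms. It follows that the sum of the highest and the lowest exponent is the same vector $c$ for all nonzero $q\in\mathcal H$. The elements of $\mathcal H$ have $D$ distinct highest exponents, all at least $c/2$, and $D$ distinct lowest exponents, all at most $c/2$. Thus $2D-1\le L$, which gives $L\le4N+3$ and contradicts Assumption \ref{ass:1}\textit{(iii)}.

We conclude that $\delta(z^r,\theta)=0$ almost everywhere, for every $\theta\in\mathcal O$. Take difference quotients of this identity along a sequence of steps in a real direction $h\in H^0$. In the limit, $\delta(z^r,h)=0$ almost everywhere. For each $r'\in I$ we may choose $h=qz^{r'}$ with $q\ne0$. Hence $\delta(z^r,z^{r'})=0$, and $U$ is an isometry.
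\end{proof}

It remains to list the operators that Lemma \ref{lem:lin} can produce. This is where the integrability of $1/P$ is used.

\begin{lemma}\label{lem:class}
Every polynomial isometric symmetry has the form $z^j\mapsto\epsilon_jz^{\pi(j)}$, where $\pi$ is a rearrangement and $|\epsilon_j|=1$.
\end{lemma}

\begin{proof}
Let $\mathcal G$ be the set of these operators, and let $U\in\mathcal G$. Since $P>0$ almost everywhere, $U[w]$ is unitary for a positive definite form, for almost every $w\in\TT$. Hence the Laurent polynomial $\det U[w]$ has modulus one on $\TT$, so it is a unit. It follows that $\mathcal G$ is a group.

\emph{The velocity projections.} The eigenvalues of a suitable power of $U$ are monomials in $w$ with coefficients of modulus one. This power is diagonalizable, and the $\Pi_v$ are orthogonal projections for almost every $w\in\TT$. Write $\Pi_v=\sum_\gamma a_\gamma R_\gamma$. By Lagrange's formula for spectral projections, the denominator of $a_\gamma$ is a product of binomials $z^\mu-\zeta$, with $\mu\in\Z^d$ primitive and $|\zeta|=1$.

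Evaluation identifies the vectors $f[w]$ with functions on the fiber $\{z:z^s=w\}$. Apply the contraction $\Pi_v$ to the indicator of the point $\gamma z$ of this fiber. We get $P(z)|a_\gamma(z)|^2\le P(\gamma z)$, and so
\[
2|a_\gamma(z)|\le P(\gamma z)+1/P(z)\in L^1(\TT).
\]
A pole along $z^\mu=\zeta$ is not integrable on $\TT$, as one sees by making $z^\mu$ a coordinate and using Fubini's theorem. Hence $a_\gamma$ is a Laurent polynomial.

By Lemma \ref{lem:eig}\textit{(b)}, the component $a_\gamma R_\gamma$ is balanced. So is its $s$-th power, which is multiplication by $g(z)=\prod_ia_\gamma(\gamma^iz)$. By \eqref{eq:field}, $g(z_1)=g(z_2)$, so $g$ is constant. If $a_\gamma\neq0$, it is therefore a unit $cz^j$, and the constancy of $g$ forces $j=0$. Thus all the $a_\gamma$ are constant, and $\Pi_vz^j=1_E(j)z^j$ for some set $E\subset\Z^d$.

Suppose that $\cum(X_{-j_1},\dots,X_{-j_k})\ne0$. By stationarity, $T(z^{j_1+j},\dots,z^{j_k+j})\ne0$ for every $j\in\Z^d$. Since $\Pi_v$ is balanced, $1_E(j_1+j)=\dots=1_E(j_k+j)$. The same argument applies to covariances, because $\Pi_v$ is self-adjoint. Therefore $E$ is a union of cosets of $\Lambda$.

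\emph{Reduction to one coset.} Let $V\in\mathcal G$ translate the cosets of $\Lambda$ by pairwise distinct vectors of $s\Z^d$. Its velocity projections are the indicators of the cosets. Their conjugates by $U$ are the velocity projections of $UVU^{-1}\in\mathcal G$. These are indicators of disjoint nonempty unions of cosets, and there are as many of them as there are cosets. Hence $U$ permutes the cosets. After composing with a rearrangement, we may assume that $U$ preserves each coset. After conjugating by a shift, it is enough to study its restriction to the space $\C[\Lambda]$ of Laurent polynomials supported in $\Lambda$.

\emph{One coset.} The restrictions to $\C[\Lambda]$ of the coset-preserving elements of $\mathcal G$ form a group $\mathcal G_0$, which contains the shifts by $\Lambda$. They are matrices of size $N'=[\Lambda:s\Z^d]$ over the Laurent polynomials in $w$. By the first part of the proof, all the eigenvalues of $U\in\mathcal G_0$ have one velocity $v(U)$. Since $\det U$ is a nonzero multiple of $z^{N'v(U)}$, the map $v$ is a homomorphism, and the shift $z^j$ has velocity $j$. Moreover, $\tr U$ is a constant multiple of a branch of $z^{v(U)}$. Its constant term therefore vanishes unless $v(U)=0$.

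The expansion $U=\sum_\gamma a_\gamma R_\gamma$ and formula \eqref{eq:components} hold on $\C[\Lambda]$ as well. Here $\gamma$ runs over the characters of $\Lambda/s\Z^d$, the average is taken over $r\in I\cap\Lambda$, and $a_\gamma\in\C[\Lambda]$. Consequently, multiplication by $g=\prod_ia_\gamma(\gamma^iz)$ is a complex linear combination of elements of $\mathcal G_0$ of velocity $sv(U)$. For $j\in\Lambda$, the constant term of $\tr(z^{-j}g)$ is $N'$ times the coefficient of $z^j$ in $g$. This coefficient must vanish unless $j=sv(U)$. Hence each nonzero $a_\gamma$ divides a monomial, and is itself a multiple of $z^{v(U)}$.

It follows that $Uz^j=\epsilon_jz^{j+v(U)}$ for $j\in\Lambda$. Finally, $\int_\TT\langle z^j,z^j\rangle=\var X_0>0$ for all $j$, so $|\epsilon_j|=1$.
\end{proof}

The main result now follows.

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass:1} hold. Then almost every $\theta\in\Omega$ has the following property. Let $\theta'$ be any finitely supported real kernel with $\sum_j\theta'_j=1$, and let $\sigma,\sigma'\ge0$. The images \eqref{eq:model} generated by $(\theta,\sigma)$ and $(\theta',\sigma')$ have the same cumulants of orders $2$ and $k$ if and only if $\sigma'=\sigma$ and $\theta'$ is a rearrangement of $\theta$.

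In particular, if adjacent pixels along each axis are correlated, the law of $b$ determines $\sigma$, and determines $\theta$ up to a shift.
\end{theorem}

\begin{proof}
Sufficiency was shown in Section \ref{sec:2}. For necessity, fix a finite set $W'\supset W$. Call $\theta'$ a signed rearrangement of $\theta$ if $|\theta'_{\pi(j)}|=|\theta_j|$ for all $j$ and some rearrangement $\pi$. Let $\mathcal S$ be the set of pairs $(\theta,\theta')\in(0,\infty)^W\times\R^{W'}$ such that $\theta\sim\theta'$ and $\theta'$ is not a signed rearrangement of $\theta$. The relation $\sim$ is defined by polynomial equations, and there are only finitely many maps from $W$ to $W'$. Thus $\mathcal S$ is semialgebraic, and so is its projection $\mathcal E$ onto the first factor.

Suppose that $\mathcal E$ has nonempty interior. A projection of a semialgebraic set admits a semialgebraic section, and a semialgebraic map on an open set is $C^1$ on a dense open subset \cite[Chapters 6 and 7]{dries}. We obtain a map $F$ as in Lemma \ref{lem:lin}, on a nonempty open set, whose graph lies in $\mathcal S$. By Lemmas \ref{lem:lin} and \ref{lem:class}, $F(\theta)$ is a signed rearrangement of $\theta$. This is a contradiction.

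Hence $\dim\mathcal E<K^d$. Since $\mathcal E$ is a cone, $\dim(\mathcal E\cap\Omega)<K^d-1$, so $\mathcal E\cap\Omega$ is a null subset of $\Omega$. Remove these sets for the countably many choices of $W'$, together with the relative boundary of $\Omega$. For every remaining $\theta$, a kernel $\theta'\sim\theta$ is a signed rearrangement of $\theta$. If it has unit mass, all the signs are positive. Comparing the variances of $b_0$ then gives $\sigma'=\sigma$.
\end{proof}

\subsection{Convergence properties}

We now pass from the law of $b$ to a single image.

\begin{corollary}\label{cor:stat}
Let Assumption \ref{ass:1} hold with $\Lambda=\Z^d$, and let $X$ be ergodic under the shifts by $s\Z^d$.
\begin{itemize}
\item[\textit{(a)}] For almost every $\theta\in\Omega$ there is $C_\theta<\infty$ such that, for every $\sigma$, Algorithm \ref{alg:1} satisfies
\[
\|\hat\theta_n-\theta\|\le2C_\theta\big(\varepsilon+\|\widehat\Phi_n-\Phi(\theta)\|\big).
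\]
The last norm tends to zero almost surely. It is $O_{\mathbb P}(n^{-d/2})$ if the cumulants of $X$ up to order $2k$ are absolutely summable over lags.
\item[\textit{(b)}] Let $(\theta,\sigma)$ be random and independent of $(X,\eta)$, and let $\theta$ have a density on $\Omega$. Let $\operatorname{mmse}_n$ be the minimum mean square error per pixel for estimating $X$ on $\{1,\dots,sn\}^d$ from $b$ on $\{1,\dots,n\}^d$. Let $\operatorname{mmse}_n^*$ be the same quantity when $(\theta,\sigma)$ is also given. Then $\operatorname{mmse}_n-\operatorname{mmse}_n^*\to0$.
\end{itemize}
\end{corollary}

\begin{proof}
A kernel that is positive on $W$ has no other shift supported in $W$. By Theorem \ref{thm:main}, almost every $\theta$ is therefore the only point of $\Omega$ in its fiber under $\Phi$. The differential of $\Phi$ along $\Omega$ attains its maximal rank almost everywhere. This rank is $K^d-1$, since otherwise the constant rank theorem would give fibers of positive dimension throughout an open set. So $\Phi$ is an immersion at almost every $\theta$, and compactness yields
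\[
\|\theta'-\theta\|\le C_\theta\|\Phi(\theta')-\Phi(\theta)\|\quad\text{for all }\theta'\in\Omega.
\]
{\sc Step 2} gives $\|\Phi(\hat\theta_n)-\Phi(\theta)\|\le2\varepsilon+2\|\widehat\Phi_n-\Phi(\theta)\|$, and the bound in \textit{(a)} follows. The field $b$ is a factor of the product of an ergodic system and a mixing one, so it is ergodic. Its sample moments thus converge almost surely. Under the summability hypothesis, expanding moments in cumulants shows that the sample moments of order at most $k$ have variance $O(n^{-d})$. Since $\widehat\Phi_n$ is a polynomial in these moments, \textit{(a)} is proved.

For \textit{(b)}, use \textit{(a)} with $\varepsilon=0$, together with the sample variance of $b$. They show that $(\theta,\sigma)$ is almost surely a measurable function of the whole field $b$. Hence $\E[X_j\mid b]=\E[X_j\mid b,\theta,\sigma]$. Let $e_j$ be the mean square error of this estimator. For each $n$, the non-blind error at pixel $j$ lies between $e_j$ and the blind error. Fix $\tau>0$. By martingale convergence and periodicity in $j$, there is $R$ such that, for every $j$, the values $b_u$ with $\|su-j\|_\infty\le R$ suffice to attain the error $e_j+\tau$. These values are observed for all but a fraction $O(R/n)$ of the pixels. The error at each remaining pixel is at most $\var X_0$. Letting $n\to\infty$ and then $\tau\to0$ completes the proof.
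\end{proof}

\section{Examples}\label{sec:4}

The following examples show the role of each hypothesis. Throughout, $\xi$ is a field of independent, identically distributed, bounded and nonconstant variables.

\textit{Gaussian priors.} Let $X$ be Gaussian, with covariance vanishing beyond distance $R$. The mean of $b$ is the same for all $\theta\in\Omega$. For fixed $\sigma$, the law of $b$ is thus determined by its covariances at the lags $\|u\|_\infty\le(K+R)/s$. Up to the symmetry $u\mapsto-u$, there are $(2^{d-1}s^{-d}+o(1))K^d$ such lags as $K\to\infty$. By the constant rank theorem, almost every $\theta\in\Omega$ lies on a manifold of dimension at least $(\frac12-o(1))K^d$ on which the law of $b$ is constant. Even exact knowledge of the peak of $\theta$, that is, of the Strehl ratio, removes at most one of these dimensions.

\textit{Independent pixels.} For $X=\xi$ we have $\Lambda=s\Z^d$. Rearrangements permute and shift the polyphase components of the kernel, and they preserve the entire law of $b$. By Theorem \ref{thm:main}, there is generically no other ambiguity.

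\textit{Exceptional kernels.} Let $d=2$, write $z=(z',z'')$, and set $h=(2+z')(2+z'')/9$. The stationary solution of $h*X=\xi$ satisfies Assumption \ref{ass:1}\textit{(i)--(ii)}, and its adjacent pixels have correlation $-1/2$. If $\theta=h*\psi$, then $\theta*X=\psi*\xi$. Permuting the polyphase components of a nonnegative $\psi$ gives another nonnegative kernel with the same law of $b$, which in general is not a shift of $\theta$. So ``almost every'' cannot be replaced by ``every''.

\textit{Vanishing power spectrum.} Let $d=s=2$, $h=(1+z')(1+z'')$ and $X=h*\xi$. Then $\Lambda=\Z^2$, but $1/P\notin L^1(\TT)$. Let $\pi$ exchange the sites $(2a,a')$ and $(2a+1,a')$ for all $a,a'\in\Z$. It preserves divisibility by $h$. Hence $\theta'=h^{-1}\pi(h\theta)$ is a finitely supported kernel of unit mass, and it gives the same law of $b$ as $\theta$. The linear map $\theta\mapsto\theta'$ sends $z'$ to $1-z'+z'^2$, so it is not a shift. The conclusion of Theorem \ref{thm:main} therefore fails for almost every $\theta$.

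\textit{Small windows.} Let $X$ have finite range of dependence, and let $k=3$. Up to translation, $b$ has $O((K/s+1)^{2d})$ nonzero cumulants of orders $2$ and $3$. This number is smaller than $K^d-1$ when $C\le K\le cs^2$, for suitable constants $c,C>0$ depending on $d$ and on the range. The conclusion fails for such windows. For comparison, Assumption \ref{ass:1}\textit{(iii)} requires $K$ of order $s^3$.

\section{Conclusions}\label{sec:5}

Under Assumption \ref{ass:1}, aliasing hides nothing about a generic kernel beyond the rearrangements that the prior cannot detect. For ergodic priors with correlated adjacent pixels, one large image determines the kernel, and not knowing it has no asymptotic cost in mean square error. This gives a statistical foundation to the blind model used in \cite{source}, in two and in three dimensions.

Three limitations remain. The window condition does not reach the $13\times13$ kernels of \cite{source}, and for $k=3$ it leaves a gap between the orders $s^2$ and $s^3$. The theorem does not cover a prescribed lower-dimensional family of kernels, and the constant $C_\theta$ is not uniform. Finally, {\sc Step 2} of Algorithm \ref{alg:1} is a nonconvex problem, although its size does not depend on that of the image. Whether a Plug-and-Play iteration can provably reach the kernel that the data determine is a question for future work.

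\end{document}
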